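# A SHORT PROOF OF THE GENERALIZED POLYTOPIC MATRIX FACTORIZATION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polytopic Matrix Factorization (PMF) seeks to recover points of a known polytope from their images under an unknown injective linear map. A theorem of Tatli and Erdogan states that determinant maximization recovers sufficiently scattered points, up to the order and signs of their coordinates, exactly when every linear symmetry of the polytope is a signed permutation. This article gives a short, self-contained proof. One application of the arithmetic-geometric mean inequality replaces the uniqueness theorem for the John ellipsoid. The inverse image of one half-space replaces the calculation with polar sets and the counting argument. Two planar examples show that two conventions left implicit in the original "only if" statement are necessary.

***Index Terms*—** Polytopic Matrix Factorization, Identifiability, Maximum Volume Inscribed Ellipsoid, Supporting Half-Spaces

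## 1. INTRODUCTION

A matrix factorization can reveal latent structure only if the data essentially determine the factors. For Nonnegative Matrix Factorization, a determinant criterion achieves this when the latent vectors are sufficiently scattered [1]. For simplex-structured models, the factors can also be read from the points where the convex hull of the data meets its Maximum Volume Inscribed Ellipsoid (MVIE) [2].

In [3], Tatli and Erdogan introduced PMF, in which the latent vectors lie in a polytope and scattering is measured against its MVIE. In [4, Theorem 2], they characterized the polytopes for which sufficient scattering gives identifiability. The reference [5] gives an algorithm for testing the resulting symmetry condition, and [6] treats models with two polytopic factors. The only proof of the characterization known to us is that of [4], which reappears in [3, Theorem 6 and Appendix C]. It invokes the uniqueness of the MVIE, moves to the polar domain through two lemmas, derives an inclusion between sets of polar vertices, compares their cardinalities, and moves back. The converse has a separate proof.

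This article argues directly with the half-spaces that define the polytope. It shows only that a competitive linear map sends the polytope *into* itself, and both directions of the theorem then follow from a volume comparison.

Several ingredients are borrowed. The reduction to a square matrix, the volume comparison, and the plan of first showing that the MVIE is preserved come from [4]. The interpretation of scattering as a tangency condition is discussed in [3, Section II-C]. Averaging two ellipsoids is a classical device from uniqueness proofs for the MVIE; see [7] for an account of that theorem.

Section 2 recalls the model. Section 3 gives the definitions and two elementary reformulations. Section 4 contains the proof and compares it with the original. Section 5 presents the two examples, and Section 6 concludes. Table 1 lists the notation.

| Notation | Meaning |
|---|---|
| $\mathcal B$ | closed Euclidean unit ball |
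| $\mathrm{ext}(K)$, $\mathrm{bd}(K)$ | extreme points and boundary of $K$ |
| $\mathbf A(K)$ | image of $K$ under $\mathbf A$ |
| $K^{*,\mathbf g}$ | polar set $\{\mathbf a:\langle\mathbf a,\mathbf x-\mathbf g\rangle\le1\ \text{for all }\mathbf x\in K\}$ |
| $\mathcal E$, $\mathbf g$ | an ellipsoid of largest volume in $\mathcal P$, and its center |
| $\mathcal C$ | convex hull of the columns of $\mathbf S_g$ |

Table 1: Notation

## 2. PMF DATA MODEL

Let $\mathcal P\subset\mathbb R^r$ be a convex polytope that is non-degenerate, meaning that it has nonempty interior. A *PMF data model* on $\mathcal P$ consists of

- a matrix $\mathbf H_g\in\mathbb R^{M\times r}$ of rank $r$, and
- a matrix $\mathbf S_g\in\mathbb R^{r\times N}$ whose columns lie in $\mathcal P$.

The task is to recover these factors from $\mathcal P$ and $\mathbf Y=\mathbf H_g\mathbf S_g$.

## 3. FUNDAMENTAL DEFINITIONS AND PROPERTIES

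The following notions are taken from [4].

**Definition 3.1.** *Det-Max Problem:* Maximize $\det(\mathbf S\mathbf S^T)$ over all $\mathbf H\in\mathbb R^{M\times r}$ and $\mathbf S\in\mathbb R^{r\times N}$ such that $\mathbf Y=\mathbf H\mathbf S$ and the columns of $\mathbf S$ lie in $\mathcal P$.

**Definition 3.2.** *Identifiability:* A model is *identifiable* if every optimal $\mathbf S$ equals $\mathbf{\Pi D}\mathbf S_g$, where $\mathbf\Pi$ is a permutation matrix and $\mathbf D$ is diagonal with diagonal entries $\pm1$. It is *identifiable up to scaling* if this holds with $\mathbf D$ merely invertible and diagonal. The product $\mathbf{\Pi D}$ is called a *signed* or a *scaled permutation*, respectively.

The prose and the proofs of [4] use the first notion, while its displayed definition gives the second. Both are treated below.

**Definition 3.3.** *Strong Scattering:* A model is *strongly scattered* if every vertex of $\mathcal P$ is a column of $\mathbf S_g$.

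**Definition 3.4.** *Sufficient Scattering:* A model is *sufficiently scattered* if $\mathcal E\subseteq\mathcal C\subseteq\mathcal P$ and

$$\mathcal C^{*,\mathbf g}\cap\mathrm{bd}(\mathcal E^{*,\mathbf g})=\mathrm{ext}(\mathcal P^{*,\mathbf g}).\tag{1}$$

**Definition 3.5.** *Permutation-and/or-Sign-Only Invariance:* A *symmetry* of $\mathcal P$ is a matrix $\mathbf A$ with $\mathbf A(\mathrm{ext}(\mathcal P))=\mathrm{ext}(\mathcal P)$, or equivalently $\mathbf A(\mathcal P)=\mathcal P$. The set $\mathrm{ext}(\mathcal P)$ is *permutation-and/or-sign-only invariant* if every symmetry is a signed permutation.

A closed half-space *supports* a set if it contains the set and its boundary meets the set. A *facet half-space* contains $\mathcal P$ and has a facet of $\mathcal P$ in its boundary. We use the textbook description of a polytope by its facets [8, Chapter 2]. Namely, $\mathcal P$ is the intersection of its facet half-spaces, and for the interior point $\mathbf g$ these are exactly the sets

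$$F_{\mathbf a}=\{\mathbf x:\langle\mathbf a,\mathbf x-\mathbf g\rangle\le1\}\quad\text{with }\mathbf a\in\mathrm{ext}(\mathcal P^{*,\mathbf g}).$$

The first lemma puts (1) into words. Polar sets do not appear after it.

**Lemma 1.** *Meaning of Sufficient Scattering: Condition (1) is equivalent to the following statement.*

> **(T)** *A half-space contains $\mathcal C$ and supports $\mathcal E$ if and only if it is a facet half-space.*

*Proof.* Since $\mathbf g$ is interior to $\mathcal E$, every half-space containing $\mathcal E$ equals $F_{\mathbf a}$ for a unique $\mathbf a\ne\mathbf 0$. The relation $\mathbf a\in\mathcal C^{*,\mathbf g}$ says that $F_{\mathbf a}$ contains $\mathcal C$. The relation $\mathbf a\in\mathrm{bd}(\mathcal E^{*,\mathbf g})$ says that $\max_{\mathbf x\in\mathcal E}\langle\mathbf a,\mathbf x-\mathbf g\rangle=1$, that is, $F_{\mathbf a}$ supports $\mathcal E$. The right side of (1) lists the facet half-spaces. □

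The second lemma disposes of the linear algebra.

**Lemma 2.** *One Inclusion Suffices: Suppose that $\mathcal C$ has nonempty interior and that, for all $\mathbf A\in\mathbb R^{r\times r}$,*

$$\mathbf A(\mathcal C)\subseteq\mathcal P\ \text{ and }\ |\det\mathbf A|\ge1\quad\Longrightarrow\quad\mathbf A(\mathcal P)\subseteq\mathcal P.\tag{2}$$

*Then the optimal $\mathbf S$ are exactly the matrices $\mathbf A\mathbf S_g$ with $\mathbf A$ a symmetry of $\mathcal P$. Consequently, the model is identifiable (respectively, identifiable up to scaling) if and only if every symmetry is a signed (respectively, scaled) permutation.*

*Proof.* Both $\mathbf S_g$ and $\mathbf Y$ have rank $r$, so $\mathbf Y=\mathbf H\mathbf S$ forces $\mathbf S$ to have the row space of $\mathbf S_g$. The feasible pairs are therefore $(\mathbf H_g\mathbf A^{-1},\mathbf A\mathbf S_g)$ with $\mathbf A$ invertible and $\mathbf A(\mathcal C)\subseteq\mathcal P$. The objective is $(\det\mathbf A)^2$ times the positive constant $\det(\mathbf S_g\mathbf S_g^T)$.

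Every symmetry, including $\mathbf I$, is feasible, and it has $|\det\mathbf A|=1$ because it preserves the volume of $\mathcal P$. Conversely, let $\mathbf A$ be feasible with $|\det\mathbf A|\ge1$. By (2), $\mathbf A(\mathcal P)$ is a closed subset of $\mathcal P$ of full volume. It therefore contains the interior of $\mathcal P$ and equals $\mathcal P$. Thus the maximizers are exactly the symmetries.

Finally, since $\mathbf S_g$ has rank $r$, the equality $\mathbf A\mathbf S_g=\mathbf{\Pi D}\mathbf S_g$ holds if and only if $\mathbf A=\mathbf{\Pi D}$. □

## 4. GENERALIZED PMF

The strongly scattered case, [4, Theorem 1], is now immediate.

**Theorem 1.** *Strongly Scattered Models: A strongly scattered model on a non-degenerate polytope $\mathcal P$ is identifiable if and only if $\mathrm{ext}(\mathcal P)$ is permutation-and/or-sign-only invariant.*

*Proof.* Here $\mathcal C=\mathcal P$, so (2) holds and Lemma 2 applies. □

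The main theorem reaches the same conclusion from sufficient scattering.

**Theorem 2.** *Sufficiently Scattered Models: A sufficiently scattered model on a non-degenerate polytope $\mathcal P$ is identifiable if and only if $\mathrm{ext}(\mathcal P)$ is permutation-and/or-sign-only invariant. It is identifiable up to scaling if and only if every symmetry of $\mathcal P$ is a scaled permutation.*

*Proof.* By Lemma 2, all the claims follow from (2). Let $\mathbf A(\mathcal C)\subseteq\mathcal P$ and $|\det\mathbf A|\ge1$.

*Step 1: $\mathbf A(\mathcal E)=\mathcal E$.* Since $\mathcal E\subseteq\mathcal C$, both ellipsoids lie in $\mathcal P$. For this step, choose affine coordinates in which $\mathcal E=\mathcal B$, rotated so that the axes of the other ellipsoid are parallel to the coordinate axes. That ellipsoid is then $\mathbf b+\mathbf\Lambda(\mathcal B)$, where $\mathbf\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$, $\lambda_i>0$, and the volume ratio is $\prod_i\lambda_i=|\det\mathbf A|\ge1$.

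For each $\mathbf x\in\mathcal B$, the polytope contains the midpoint of $\mathbf x$ and $\mathbf b+\mathbf\Lambda\mathbf x$. These midpoints form an ellipsoid with semi-axes $(1+\lambda_i)/2$. Since $\mathcal B$ has largest volume,

$$1\ \ge\ \prod_{i=1}^r\frac{1+\lambda_i}{2}\ \ge\ \prod_{i=1}^r\sqrt{\lambda_i}\ \ge\ 1 .$$

Equality in the arithmetic-geometric mean inequality gives $\lambda_i=1$ for all $i$, so $\mathbf b+\mathcal B\subseteq\mathcal P$. If $\mathbf b\neq\mathbf 0$, then, as $\mathcal P$ is bounded, some facet half-space has an outer normal $\mathbf u$ with $\langle\mathbf u,\mathbf b\rangle>0$. By (T) this half-space supports $\mathcal B$, so it cannot contain $\mathbf b+\mathcal B$. Hence $\mathbf b=\mathbf 0$.

*Step 2: $\mathbf A(\mathcal P)\subseteq\mathcal P$.* Let $F$ be any facet half-space. It contains $\mathbf A(\mathcal C)$ and, by (T), supports $\mathcal E=\mathbf A(\mathcal E)$. Hence $\mathbf A^{-1}(F)$ contains $\mathcal C$ and supports $\mathcal E$, so by (T) it contains $\mathcal P$. Thus $\mathbf A(\mathcal P)$ lies in every facet half-space, which proves (2). □

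**Relation to the original statement.** Theorem 2 of [4] says that *all* sufficiently scattered models on $\mathcal P$ are identifiable if and only if $\mathrm{ext}(\mathcal P)$ is permutation-and/or-sign-only invariant. The theorem above gives this equivalence for each model individually. The original "if" part follows under either notion of identifiability. The original "only if" part follows under the two conventions implicit in its proof: $\mathbf D$ is a sign matrix, and $\mathcal P$ has at least one sufficiently scattered model. Section 5 shows that it is false if either convention is dropped.

**Comparison with the original proof.** The simplifications are as follows.

- The uniqueness theorem for the MVIE is not invoked. For a general convex body, excluding a translated ellipsoid takes a further construction. Here tangency to every facet excludes it at once. A reader who quotes uniqueness, as [4] does, can omit the argument of Step 1.
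- The four sentences of Step 2 do the work of equations (6)–(10) of [4] and of the return from the polar domain. They do not use the invariance of the center, the transformation rule for polars, the shape of the polar of an ellipsoid, or the reversal of inclusions. Both lemmas of [4] become unnecessary.
- No vertices are counted, and the "only if" part needs no computation with vertex matrices. The volume comparison in Lemma 2 covers both.

## 5. EXAMPLES

A polytope has a sufficiently scattered model exactly when $\mathcal E$ touches all of its facets. Necessity is part of (T). For sufficiency, take the vertices as samples, so that $\mathcal C=\mathcal P$. If a half-space contains $\mathcal P$ and supports $\mathcal E$ at $\mathbf p$, then $\mathbf p$ lies on a facet. The half-space of that facet also supports $\mathcal E$ at $\mathbf p$, and the two coincide because $\mathcal E$ is smooth. Hence (T) holds.

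Both examples start from the square $[-1,1]^2$, whose MVIE is the unit disc and whose symmetries are the eight signed permutations.

**Example 1 (signs and scalings).** The rectangle $\mathcal P=[-1,1]\times[-2,2]$ is the image of the square under $\mathrm{diag}(1,2)$. It therefore has sufficiently scattered models, and all its symmetries are scaled permutations. By Theorem 2, all these models are identifiable up to scaling. However, the symmetry $(x_1,x_2)\mapsto(x_2/2,\,2x_1)$ is not a signed permutation. The original "only if" part thus fails when $\mathbf D$ may be any invertible diagonal matrix.

This distinction disappears when $\max_{\mathbf x\in\mathcal P}|x_i|$ is the same for all $i$, as in the examples of [4]. A scaled permutation preserving such a polytope must have nonzero entries $\pm1$.

**Example 2 (no sufficiently scattered model).** The pentagon

$$\mathcal Q=\{\mathbf x\in[-1,1]^2:\ x_1+x_2\le 3/2\}$$

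lies between the unit disc and the square. Its MVIE is therefore the disc, which misses the slanted edge because $\sqrt2<3/2$. Let $\mathcal P$ be the image of $\mathcal Q$ under the shear $(x_1,x_2)\mapsto(x_1+x_2,\,x_2)$. Then $\mathcal P$ has no sufficiently scattered model, so all such models are vacuously identifiable. Yet the coordinate swap of $\mathcal Q$ induces the symmetry $(y_1,y_2)\mapsto(y_1,\,y_1-y_2)$ of $\mathcal P$, which is not even a scaled permutation.

## 6. CONCLUSION

Sufficient scattering says that the polytope is cut out by the half-spaces that contain the samples and support the MVIE. A feasible map that does not decrease volume preserves this ellipsoid, so it pulls each such half-space back to another one and sends the polytope into itself. The Det-Max solutions are therefore exactly the images of the true factor under the symmetries of the polytope, which gives both directions of the Tatli–Erdogan characterization.
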